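# Necessary and sufficient constraint qualifications for KKT conditions at local minmax points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minmax programs with locally Lipschitz data and coupled inner constraints. Freeze the outer variable, relax the inner constraints by $t$, and let $\omega(t)$ measure how far the inner feasible set grows near an inner solution. We prove that the Karush–Kuhn–Tucker (KKT) conditions, written with Clarke subdifferentials and the limiting normal cone, hold at a local minmax point whenever $\liminf_{t\downarrow0}\omega(t)/t<\infty$. If this lower limit is infinite on every neighbourhood, they fail for some program with the same frozen constraints. The lower limit also gives the best bound on the inner multipliers. For the rule with $n+1$ inner maximizers, finiteness of a larger modulus is sufficient, and finiteness of the lower limit is not. For convex or semialgebraic frozen constraints, both conditions reduce to a local error bound. Finally, for fixed $C^1$ constraints, we give a Guignard-type condition that is necessary and sufficient for the KKT conditions to hold at a local minmax point for all $C^1$ objectives.

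**Keywords:** minmax programming; coupled constraints; optimality conditions; weakest constraint qualification; error bound

**AMS Subject Classifications:** 49K35; 90C47; 90C46

## 1. Introduction

The subject of this article is the minmax program

$$\text{(P)}\qquad \text{minimize }\varphi(x)\ \text{ subject to }x\in X,$$

in which

$$\varphi(x):=\sup_{y\in K(x)}f(x,y),\quad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\},\quad X:=\{x\in\mathbb R^n\mid G(x)\le0\}.$$

The functions $f$, $g=(g_1,\dots,g_p)$ and $G=(G_1,\dots,G_q)$ are locally Lipschitz throughout. We write $S(x)$ for the set of inner maximizers.

Zemkoho [19] proved two multiplier rules at a local solution $\bar x$ of (P). The first assumes that $S$ is inner semicompact and involves $n+1$ inner maximizers [19, Theorem 3.1]. The second assumes that $S$ is inner semicontinuous at $(\bar x,\bar y)$ and is a KKT system at that single point [19, Theorem 3.2]. Both proofs rely on the Lipschitz continuity of $\varphi$, which is secured by constraint qualifications (CQs) of Mangasarian–Fromovitz type.

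For smooth data, Guo, Ye and Zhang [9] treat the inner semicontinuous case under an error bound in $(x,y)$ and a condition on singular multipliers. These assumptions again make $\varphi$ Lipschitz. Another line of work concerns the local minmax points of Jin, Netrapalli and Jordan [11]. Dai and Zhang [6] extended this notion to coupled constraints. Ma and Ye [13] obtain KKT conditions at the subclass of calm local minmax points, under assumptions such as the Mangasarian–Fromovitz CQ (MFCQ) for the inner problem. Without any CQ, one has the Fritz John conditions of Jongen, Rückmann and Stein [12].

For concave inner problems, single-maximizer conditions are also available without inner semicontinuity; see [9], Cao et al. [2], and Cipolla, Stein and Zemkoho [3]. We do not assume concavity and do not address that question.

The CQs in these works are sufficient conditions. In nonlinear programming, Gould and Tolle [8] identified a CQ that is also necessary. We seek results of that kind for (P). Call $g(\bar x,\cdot)\le0$ the *frozen system*, and put

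$$\kappa_1:=\inf_{\delta>0}\ \liminf_{t\downarrow0}\ \frac1t\max\bigl\{\operatorname{dist}(y,K(\bar x))\bigm|\|y-\bar y\|\le\delta,\ g_i(\bar x,y)\le t\ \ \forall i\bigr\}.\tag{1.1}$$

With an upper limit in place of the lower limit, this would be the usual error bound modulus. Thus $\kappa_1<\infty$ asks for an error bound at one value of $x$ and along one sequence of residual levels. Our results are the following.

1. If $\kappa_1<\infty$, the KKT conditions hold at every local minmax point $(\bar x,\bar y)$ (Theorem 3.3). If $\kappa_1=\infty$, they fail for a program with the same frozen system and an inner semicontinuous $S$ (Theorem 3.4). Hence $\kappa_1<\infty$ is the weakest CQ that can be stated in terms of the frozen system. Moreover, $\kappa_1$ is the best constant in the bound on the inner multipliers.
2. The rule with $n+1$ points holds under inner semicompactness when a larger modulus $\kappa_\infty$ is finite (Theorem 3.1). This modulus is the best constant for that rule if one auxiliary inner variable is allowed. Finiteness of $\kappa_1$ is not enough (Example 3.5).
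3. For a convex or semialgebraic frozen system, each rule is valid for all programs with that system exactly when the corresponding local error bound holds (Theorem 4.1).
4. For fixed $C^1$ functions $g$ and $G$, a condition on limiting secants is necessary and sufficient for the KKT conditions to hold for all $C^1$ objectives that make $(\bar x,\bar y)$ a local minmax point (Theorem 5.3).

The inner CQs of [19, Theorems 3.1 and 3.2] imply ours, while ours allow $\varphi$ to be discontinuous.

Several ingredients have precedents. Calmness and exact penalization go back to Clarke [4] and Burke [1], and Royset, Polak and Der Kiureghian [17] applied exact penalization to the inner problem of a minmax program. Under a full error bound, sufficiency is a short step from these ideas. Under our hypotheses no penalty need be exact. For ordinary nonlinear programs, Rockafellar [15] showed that conditions along sequences, weaker than calmness, already yield multipliers. Our single-point proof uses a geometric case of the mean value inequality of Clarke and Ledyaev [5].

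Section 2 collects the tools. Sections 3, 4 and 5 treat Lipschitzian, convex or semialgebraic, and smooth data, respectively.

## 2. Background from variational analysis

We write $\widehat\partial$, $\partial$ and $\bar\partial$ for the Fréchet, limiting and Clarke subdifferentials, and $\widehat N_X$, $N_X$ for the Fréchet and limiting normal cones; see [4,14,16]. The closed unit ball is $\mathbb B$, and $Y_\delta:=Y+\delta\mathbb B$.

We use the following standard facts about locally Lipschitz functions. The mapping $\partial\psi$ is locally bounded and has a closed graph, and $N_X$ has a closed graph on $X$. One has
$$\partial(\psi_1+\psi_2)\subseteq\partial\psi_1+\partial\psi_2,\qquad \partial\psi\subseteq\bar\partial\psi=-\operatorname{co}\partial(-\psi).$$
At a local minimizer $x$ of $\psi$ on $X$, one has $0\in\partial\psi(x)+N_X(x)$. For the residual $\gamma:=\max\{0,g_1,\dots,g_p\}$, the maximum rule gives

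$$\partial\gamma(z)\subseteq\bigcup\Bigl\{\sum_{i=1}^p\lambda_i\partial g_i(z)\Bigm|\lambda\ge0,\ \|\lambda\|_1\le1,\ \lambda_i=0\text{ if }g_i(z)<0\Bigr\}.\tag{2.1}$$

Lebourg's mean value theorem and the upper semicontinuity of $\bar\partial\psi$ give

$$\psi(z')-\psi(z)\le\max_{\xi\in\bar\partial\psi(\bar z)}\langle\xi,z'-z\rangle+o(\|z'-z\|)\quad\text{as }z,z'\to\bar z.\tag{2.2}$$

The mapping $S$ is *inner semicompact* at $\bar x$ if every sequence $x_k\to\bar x$ admits points $y_k\in S(x_k)$, for large $k$, with a convergent subsequence. It is *inner semicontinuous* at $(\bar x,\bar y)\in\operatorname{gph}S$ if the $y_k$ can be chosen to converge to $\bar y$. We add "relative to $X$" when only sequences in $X$ are tested. The next notion covers both situations.

**Definition 2.1.** Let $\bar x\in X$, and let $Y\subseteq K(\bar x)$ be nonempty and compact. We call $(\bar x,Y)$ a *local minmax pair* if $f(\bar x,\cdot)$ has a constant value $c$ on $Y$ and the following hold:

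- (M1) $f(\bar x,y)\le c$ for all $y\in K(\bar x)$ near $Y$.
- (M2) For $x\in X$ near $\bar x$ there are points $\sigma(x)\in K(x)$ with $f(x,\sigma(x))\ge c$, such that $\sigma(\bar x)\in Y$ and $\operatorname{dist}(\sigma(x),Y)\to0$ as $x\to\bar x$.

If $Y=\{\bar y\}$, we call $(\bar x,\bar y)$ a *local minmax point*. This is a restatement of the notion in [6,11].

**Lemma 2.2.** *Let $\bar x$ be a local solution of* (P).

(a) *If $S$ is inner semicontinuous at $(\bar x,\bar y)$ relative to $X$, then $(\bar x,\bar y)$ is a local minmax point.*

(b) *If $S$ is inner semicompact at $\bar x$ relative to $X$, then $(\bar x,Y)$ is a local minmax pair for some compact $Y\subseteq S(\bar x)$.*

*Proof.* For (a), let $\sigma(x)$ be a point of $S(x)$ nearest to $\bar y$.

For (b), there is $r>0$ such that $S(x)\cap r\mathbb B\neq\emptyset$ for all $x\in X$ with $\|x-\bar x\|\le1/r$. Otherwise some sequence $x_k\to\bar x$ in $X$ would satisfy $S(x_k)\cap k\mathbb B=\emptyset$. Choose $\sigma(x)\in S(x)\cap r\mathbb B$ and put $Y:=S(\bar x)\cap r\mathbb B$. Any cluster point $y$ of $\sigma(x)$ as $x\to\bar x$ belongs to $K(\bar x)\cap r\mathbb B$. By local optimality it satisfies $f(\bar x,y)\ge\varphi(\bar x)$. Hence $y\in Y$. ■

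We now define the moduli. Let $h:\mathbb R^m\to\mathbb R^p$ be locally Lipschitz, let $C:=\{y\mid h(y)\le0\}$, and let $Y\subseteq C$ be nonempty and compact. For $\delta,t>0$ and $R\ge1$, set

$$\omega_\delta(t):=\max\{\operatorname{dist}(y,C)\mid y\in Y_\delta,\ h_i(y)\le t\ \ \forall i\},$$

$$\kappa_R(h,Y):=\inf_{\delta>0}\liminf_{t\downarrow0}\sup_{1\le\lambda\le R}\frac{\omega_\delta(\lambda t)}{\lambda t},\qquad\kappa_\infty(h,Y):=\sup_{R\ge1}\kappa_R(h,Y),$$

$$\kappa^*(h,Y):=\inf_{\delta>0}\limsup_{t\downarrow0}\frac{\omega_\delta(t)}t.$$

The infima are limits as $\delta\downarrow0$, and

$$\kappa_1\le\kappa_\infty\le\kappa^*.\tag{2.3}$$

The number $\kappa^*$ is the infimum of the constants $\kappa$ for which the *error bound*
$$\operatorname{dist}(y,C)\le\kappa\max\{0,h_1(y),\dots,h_p(y)\}$$
holds near $Y$. By compactness, $\kappa^*<\infty$ exactly when a local error bound holds at every point of $Y$.

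For a local minmax pair, the moduli always refer to $h=g(\bar x,\cdot)$. We denote by $\ell$ the infimum over $\delta>0$ of the Lipschitz constants of $f(\bar x,\cdot)$ on $Y_\delta$.

**Lemma 2.3.** *Let $(\bar x,Y)$ be a local minmax pair. Let $1\le R<\infty$, $\kappa_R<\infty$ and $\rho>\ell\kappa_R$. For every sufficiently small $\delta>0$ there are arbitrarily small $t>0$ such that*

$$f(\bar x,y)\le c+\rho\max\{t,\gamma(\bar x,y)\}\quad\text{whenever }y\in Y_\delta,\ \gamma(\bar x,y)\le Rt.\tag{2.4}$$

*Proof.* Choose $\ell'>\ell$ and $\kappa'>\kappa_R$ with $\ell'\kappa'\le\rho$. For small $\delta$, condition (M1) holds on $Y_{2\delta}$ and $f(\bar x,\cdot)$ is $\ell'$-Lipschitz there. In addition, there are arbitrarily small $t$ with $\omega_\delta(t')\le\kappa't'$ for all $t'\in[t,Rt]$.

Given $y$ as in (2.4), put $t':=\max\{t,\gamma(\bar x,y)\}$ and let $y'$ be a point of $K(\bar x)$ nearest to $y$. Then $\|y-y'\|\le\min\{\delta,\kappa't'\}$. Therefore $f(\bar x,y)\le f(\bar x,y')+\ell'\kappa't'\le c+\rho t'$. ■

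## 3. Minmax programs with Lipschitzian data

We begin with the rule that uses several inner points. By Lemma 2.2(b), it applies to local solutions at which $S$ is inner semicompact.

**Theorem 3.1** (Optimality conditions with $n+1$ inner points). *Let $(\bar x,Y)$ be a local minmax pair with $\kappa_\infty<\infty$. Then there are $y_s\in Y$, $u_s\in\mathbb R^n$, $\beta^s\in\mathbb R^p$ and $v_s\in\mathbb R$, $s=1,\dots,n+1$, such that*

$$\sum_{s=1}^{n+1}v_su_s\in N_X(\bar x),\qquad v_s\ge0,\qquad\sum_{s=1}^{n+1}v_s=1,\tag{3.1}$$

$$(u_s,0)\in\partial(-f)(\bar x,y_s)+\sum_{i=1}^p\beta^s_i\,\partial g_i(\bar x,y_s)\quad\forall s,\tag{3.2}$$

$$\beta^s_i\ge0,\qquad\beta^s_ig_i(\bar x,y_s)=0\quad\forall s,i.\tag{3.3}$$

*Moreover, one can take $\|\beta^s\|_1\le\ell\kappa_\infty$ for all $s$.*

*Proof.* Fix $\rho>\rho'>\ell\kappa_\infty$. Let $L>0$ be a common Lipschitz constant of $\gamma$ and $f-\rho\gamma$ on $(\bar x+\mathbb B)\times Y_1$. Fix $\nu>0$ with $L\nu<\min\{1,\rho-\rho'\}$.

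Let $R>1$. By Lemma 2.3, choose $\delta\le1/R$ and $t$ so that (2.4) holds with $\rho'$ in place of $\rho$. Put $r:=\nu Rt$. We take $t$ so small that

$$r\le\frac1R,\qquad\rho't+Lr<\frac\delta{2R},\qquad\sigma(x)\in Y_{\delta/2}\ \text{ for }x\in X\cap(\bar x+r\mathbb B).$$

Define

$$F(x,y):=f(x,y)-\rho\gamma(x,y)-\tfrac1R\operatorname{dist}(y,Y_{\delta/2}),$$
$$D:=\{y\in Y_\delta\mid\gamma(\bar x,y)\le Rt\},\qquad\psi(x):=\max_{y\in D}F(x,y).$$

The function $\psi$ is $L$-Lipschitz on $\bar x+\mathbb B$.

*Step 1: an almost stationary point of $\psi$.* For $x\in X\cap(\bar x+r\mathbb B)$ we have $\gamma(\bar x,\sigma(x))\le Lr\le Rt$. Thus $\sigma(x)\in D$ and $\psi(x)\ge c$. On the other hand, (2.4) gives $\psi(\bar x)\le c+\rho't$.

Put $\varepsilon:=2\rho't/r=2\rho'/(\nu R)$, and let $x_R$ minimize $\psi+\varepsilon\|\cdot-\bar x\|$ on $X\cap(\bar x+r\mathbb B)$. The two bounds on $\psi$ imply $\|x_R-\bar x\|\le r/2$. Hence

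$$0\in\partial\psi(x_R)+\varepsilon\mathbb B+N_X(x_R).\tag{3.4}$$

*Step 2: the maximizers lie in the interior of $D$.* Let $y$ maximize $F(x_R,\cdot)$ on $D$. Then $F(\bar x,y)\ge c-Lr$. If $\gamma(\bar x,y)=Rt$, then (2.4) gives
$$F(\bar x,y)\le c-(\rho-\rho')Rt<c-Lr.$$
If $\operatorname{dist}(y,Y)=\delta$, it gives
$$F(\bar x,y)\le c+\rho't-\frac{\delta}{2R}<c-Lr.$$
Both cases are impossible, so $y\in\operatorname{int}D$.

*Step 3: subgradients.* Let $u\in\partial(-\psi)(x_R)$. Take $x_k\to x_R$ and $u_k\to u$ with $u_k\in\widehat\partial(-\psi)(x_k)$, and let $y_k$ maximize $F(x_k,\cdot)$ on $D$. Along a subsequence, $y_k$ converges to a maximizer $y$ of $F(x_R,\cdot)$. By Step 2, $y_k\in\operatorname{int}D$ for large $k$.

We have $-F(x,y')\ge-\psi(x)$ for $y'\in D$, with equality at $(x_k,y_k)$. It follows that $(u_k,0)\in\widehat\partial(-F)(x_k,y_k)$, and so $(u,0)\in\partial(-F)(x_R,y)$.

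Combine this with (3.4), the inclusion $\partial\psi\subseteq-\operatorname{co}\partial(-\psi)$, Carathéodory's theorem, the sum rule and (2.1). We obtain convex weights $v_s$, points $y_s\in Y_\delta$, vectors $u_s$ and multipliers $\beta^s\ge0$ with

$$\sum_sv_su_s\in N_X(x_R)+\varepsilon\mathbb B,$$
$$(u_s,0)\in\partial(-f)(x_R,y_s)+\sum_i\beta_i^s\partial g_i(x_R,y_s)+\tfrac1R\mathbb B.$$

Here $\|\beta^s\|_1\le\rho$, and $\beta^s_i=0$ whenever $g_i(x_R,y_s)<0$.

*Step 4: passage to the limit.* Let $R\to\infty$. Since $\nu$ does not depend on $R$, we have $\varepsilon\to0$. Also $x_R\to\bar x$ and $\delta\to0$, and all the vectors above stay bounded. A subsequential limit satisfies (3.1)–(3.3) with $y_s\in Y$ and $\|\beta^s\|_1\le\rho$. A second limit as $\rho\downarrow\ell\kappa_\infty$ completes the proof. ■

This proof needs arbitrarily long intervals $[t,Rt]$ of good residual levels. For the single-point rule, isolated levels suffice, but a different argument is required. It uses the following lemma, which is a geometric case of the Clarke–Ledyaev inequality [5]. We include a proof.

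**Lemma 3.2.** *Let $\bar x\in X$, and let $P$ be a nonempty compact convex set with $X\cap(\bar x+P)=\emptyset$. Then there are $x\in X$ and $\zeta\in\widehat N_X(x)$ such that $\|x-\bar x\|\le2\max_{w\in P}\|w\|$ and $\langle\zeta,w\rangle>0$ for all $w\in P$.*

*Proof.* Assume $\bar x=0$, and choose $M$ with $M\operatorname{dist}(w,X)^2>1$ for all $w\in P$. Let $(\lambda,w,x)$ minimize $M\|\lambda w-x\|^2-\lambda$ on $[0,1]\times P\times X$. The minimum is at most $0$, so $\lambda<1$.

The point $x$ is a point of $X$ nearest to $\lambda w$. Hence $\zeta:=\lambda w-x\in\widehat N_X(x)$ and $\|x\|\le2\|w\|$.

For $w'\in P$ and $0<\tau\le1-\lambda$, convexity gives $\lambda w+\tau w'\in(\lambda+\tau)P$. By minimality, $M\|\zeta+\tau w'\|^2-\tau\ge M\|\zeta\|^2$. Letting $\tau\downarrow0$ gives $2M\langle\zeta,w'\rangle\ge1$. ■

**Theorem 3.3** (KKT conditions at a local minmax point). *Let $(\bar x,\bar y)$ be a local minmax point with $\kappa_1<\infty$. Then there are $u\in\mathbb R^n$ and $\beta\in\mathbb R^p$ such that*

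$$u\in N_X(\bar x),\qquad(u,0)\in-\bar\partial f(\bar x,\bar y)+\sum_{i=1}^p\beta_i\,\bar\partial g_i(\bar x,\bar y),\tag{3.5}$$

$$\beta_i\ge0,\qquad\beta_ig_i(\bar x,\bar y)=0\quad\forall i.\tag{3.6}$$

*Moreover, one can take $\|\beta\|_1\le\ell\kappa_1$.*

*Proof.* Put $\bar z:=(\bar x,\bar y)$ and $I:=\{i\mid g_i(\bar z)=0\}$. By compactness, it suffices to obtain the bound $\|\beta\|_1\le\rho$ for each $\rho>\ell\kappa_1$. Consider the compact convex sets

$$E:=\operatorname{co}\Bigl(\{0\}\cup\bigcup_{i\in I}\bar\partial g_i(\bar z)\Bigr),\qquad Z:=-\bar\partial f(\bar z)+\rho E.$$

Each $\bar\partial g_i(\bar z)$ is convex, so it is enough to show that $Z$ meets $N_X(\bar x)\times\{0\}$. This is clear if $0\in Z$. Assume $0\notin Z$, and define

$$a(w):=\min_{\xi\in\bar\partial f(\bar z)}\langle\xi,w\rangle,\qquad b(w):=\max_{\xi\in E}\langle\xi,w\rangle,\qquad Q:=\{w\mid a(w)>\rho,\ b(w)<1\}.$$

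The support function of $Z$ is $\rho b-a$. By separation, the cone $\{\rho b-a<0\}$ is nonempty. Since $b\ge0$, this cone consists exactly of the positive multiples of the points of $Q$. The set $Q$ is open and convex.

*Step 1: convex sets that miss $X$.* Let $Q'\subset Q$ be nonempty, compact and convex, and put $P:=\{-d\mid(d,e)\in Q'\}$. We claim that

$$X\cap(\bar x+tP)=\emptyset\quad\text{for some arbitrarily small }t>0.\tag{3.7}$$

Fix $\delta$ as in Lemma 2.3 with $R=1$, and consider the levels $t$ for which (2.4) holds. Suppose that $x:=\bar x-td\in X$ for some $w=(d,e)\in Q'$. Put $z:=(x,\sigma(x))$ and $y':=\sigma(x)+te$, so that $z+tw=(\bar x,y')$.

As $t\downarrow0$, both $z$ and $z+tw$ tend to $\bar z$, uniformly over such $w$. Applying (2.2) to $-f$ and to $g_i$ yields

$$f(\bar x,y')\ge c+t\,a(w)-o(t),\qquad g_i(\bar x,y')\le t\,b(w)+o(t)\quad(i\in I),$$

with remainders that are uniform in $w$. The constraints with $i\notin I$ remain inactive. We have $\min_{Q'}a>\rho$ and $\max_{Q'}b<1$. For small $t$ it follows that

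$$y'\in\bar y+\delta\mathbb B,\qquad\gamma(\bar x,y')\le t,\qquad f(\bar x,y')>c+\rho t.$$

This contradicts (2.4) and proves (3.7).

*Step 2: a normal vector.* Let $Q_k$ be the convex hull of the first $k$ terms of a dense sequence in $Q$. Apply (3.7) to $Q_k$, with a level $t_k$ such that $t_k\max_{Q_k}\|w\|\le1/k$. Lemma 3.2 gives points $x_k\to\bar x$ in $X$ and unit vectors $\zeta_k\in\widehat N_X(x_k)$ with $\langle\zeta_k,d\rangle<0$ for all $(d,e)\in Q_k$.

A cluster point $\zeta$ of $(\zeta_k)$ is a unit vector in $N_X(\bar x)$, and $\langle(\zeta,0),w\rangle\le0$ for all $w\in Q$. This inequality extends to the cone $\{\rho b-a<0\}$ and to its closure $\{\rho b-a\le0\}$. The latter is the polar cone of $Z$.

The cone generated by $Z$ is closed, because $Z$ is compact and convex and $0\notin Z$. By the bipolar theorem, $(\zeta,0)\in\mu Z$ for some $\mu\ge0$, and $\mu>0$ since $\zeta\ne0$. The vector $u:=\zeta/\mu$ has the required properties. ■

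We turn to the converse. A *program over $h$* is a program (P), together with a reference point $\bar x$, such that $g(\bar x,\cdot)=h$.

**Theorem 3.4** (Necessity of the CQ and sharpness of the bounds). *Let $h:\mathbb R^m\to\mathbb R^p$ be locally Lipschitz, let $C:=\{h\le0\}$, and let $\bar y\in C$. In each of the following programs, $X=\mathbb R$ and $\bar x=0$ is a local solution.*

(a) *Suppose that $\kappa_1(h,\{\bar y\})=\infty$. Then there is a program over $h$ of the form*
$$f(x,y)=f_0(y)-x,\qquad g_i(x,y)=h_i(y)-\theta(x),\qquad f_0,\theta\in C^1,$$
*such that $S(0)=\{\bar y\}$, $S$ is inner semicontinuous at $(0,\bar y)$, and neither* (3.1)–(3.3) *nor* (3.5)–(3.6) *has a solution.*

(b) *Suppose that $0<\mu<\kappa_1(h,\{\bar y\})$. Then there is a program over $h$, with $\ell\le1$ and $S$ inner semicontinuous at $(0,\bar y)$, in which every solution of* (3.5)–(3.6) *satisfies $\|\beta\|_1\ge\mu$.*

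(c) *Suppose that $Y\subseteq C$ is nonempty and compact and that $0<\mu<\kappa_\infty(h,Y)$. Regard $h$ as a function of $(y,z)\in\mathbb R^m\times\mathbb R$ that does not depend on $z$. Then there is a program over this system, with $\ell\le1$, $S$ inner semicompact at $0$ and $S(0)=Y\times[1,R]$ for some $R\geq 1$, in which every solution of* (3.1)–(3.3) *with inner points in $S(0)$ satisfies $\max_s\|\beta^s\|_1\ge\mu$.*

The auxiliary variable in (c) leaves $\omega_\delta$ unchanged, and hence also the moduli.

*Proof.* We start with a common construction, taking $Y=\{\bar y\}$ in (a) and (b). Let $R\ge1$, and let $\mu_j<\kappa_R(h,Y)$ for $j=1,2,\dots$. By the definition of $\kappa_R$, there is a strictly decreasing sequence $\tau_j\to0$ with the following property. For each $t\in(\tau_{j+1},\tau_j]$ there are $\lambda_t\in[1,R]$ and $y_t\in Y_{1/j}$ with

$$\max_ih_i(y_t)\le\lambda_tt,\qquad\operatorname{dist}(y_t,C)\ge\mu_j\lambda_tt.\tag{3.8}$$

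Choose a continuous increasing function $b$ on $[0,\infty)$ with $b(0)=0$, $b(1/j)=\tau_{j+1}$ and $b(r)\to\infty$ as $r\to\infty$. Put
$$\eta(y):=\int_0^{\operatorname{dist}(y,Y)}b(r)\,dr.$$
This function vanishes exactly on $Y$, grows superlinearly, and is $b(\delta)$-Lipschitz on $Y_\delta$. It is $C^1$ if $Y$ is a singleton. Furthermore,

$$\eta(y_t)\le t/j\quad\text{for }t\in(\tau_{j+1},\tau_j].\tag{3.9}$$

*Part* (c). Choose $R$ and $\mu'$ with $\mu<\mu'<\kappa_R(h,Y)$, and take $\mu_j:=\mu'$. Define

$$f(x,y,z):=\operatorname{dist}(y,C)-\eta(y)-\mu zx-\operatorname{dist}(z,[1,R])^2,\qquad g_i(x,y,z):=h_i(y)-z|x|.$$

Then $\varphi(0)=0$, $S(0)=Y\times[1,R]$ and $\ell\le1$. For $t:=|x|\in(\tau_{j+1},\tau_j]$, the point $(y_t,\lambda_t)$ is feasible. By (3.8) and (3.9), its objective value is at least $(\mu'-\mu-1/j)t$, which is positive for large $j$. So $0$ is a local solution.

The objective tends to $-\infty$ as $\|(y,z)\|\to\infty$, uniformly for $|x|\le1$. Hence $S$ is nonempty and uniformly bounded near $0$.

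At a point $(0,y,z)$ with $z\in[1,R]$, every Clarke subgradient of $-f$ has $x$-component $\mu z$. Every Clarke subgradient of $g_i$ has $x$-component in $[-z,z]$. Thus (3.2) implies $u_s\ge z_s(\mu-\|\beta^s\|_1)$. If $\|\beta^s\|_1<\mu$ for all $s$, then all $u_s$ are positive. This contradicts (3.1), since $N_X(0)=\{0\}$.

*Part* (b). Repeat this argument with $R=1$, replacing the variable $z$ by the constant $1$. Any cluster point $y$ of $S(x)$ as $x\to0$ lies in $C$ and satisfies $f(0,y)\ge0$, so $y=\bar y$. This gives inner semicontinuity. Condition (3.5) yields $0=u\ge\mu-\|\beta\|_1$.

*Part* (a). Take $R=1$ and $\mu_j:=j$. Let $\Delta$ be a regularized distance to $C$ [18, Chapter VI, Theorem 2]. After scaling, $\Delta$ is smooth off $C$ and, for some constant $M$,
$$\operatorname{dist}(\cdot,C)\le\Delta\le M\operatorname{dist}(\cdot,C),\qquad\|\nabla\Delta\|\le M\ \text{ off }C.$$
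Choose a continuous nondecreasing function $a:[0,\infty)\to[0,1]$ with $a(0)=0$ and $a(\tau_{j+1}/2)=j^{-1/2}$. Let $A(r):=\int_0^ra$. Then

$$A(r)\ge\frac r2\,a\Bigl(\frac r2\Bigr)\ge\frac r{2\sqrt j}\quad\text{for }r\ge\tau_{j+1}.\tag{3.10}$$

Set $f_0:=A\circ\Delta-\eta$ and $\theta(x):=16A(|x|)$. Since $a(0)=0$, both functions are $C^1$, and $\theta(0)=\theta'(0)=0$. On $C$ we have $f_0=-\eta$, so $\varphi(0)=0$ and $S(0)=\{\bar y\}$.

For $j\ge3$ and $t\in(\tau_{j+1},\tau_j]$, estimates (3.8)–(3.10) give
$$f_0(y_t)\ge\Bigl(\frac{\sqrt j}2-\frac1j\Bigr)t\ge\frac{\sqrt j}4\,t.$$
Smaller values of $t$ correspond to larger indices. Therefore $f_0(y_t)\ge\sqrt j\,t/4$ for all $t\in(0,\tau_j]$.

Now let $j\ge64$ and $|x|\in(\tau_{j+1},\tau_j]$, and put $t:=8|x|/\sqrt j\le\tau_j$. By (3.10), $\theta(x)\ge t$, so $y_t\in K(x)$. Consequently
$$\varphi(x)\ge2|x|-x\ge|x|.$$
Thus $0$ is a strict local solution. Since $f_0(y)\to-\infty$ as $\|y\|\to\infty$, inner semicontinuity follows as in (b).

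Finally, every vector on the right-hand side of (3.2), or of the second inclusion in (3.5), has $x$-component $1$. As $N_X(0)=\{0\}$, neither system has a solution. ■

The next example shows that both inequalities in (2.3) can be strict. It also shows that $\kappa_1$ cannot replace $\kappa_\infty$ in Theorem 3.1, even if the multiplier bound is dropped.

**Example 3.5.** For $N\in\{2,3\}$, let $t_0:=1/2$ and $t_{k+1}:=t_k^N$, and define

$$h(y):=\min\Bigl\{|y|,\ \inf_k\bigl(t_k^2+|y-2t_k|\bigr)\Bigr\},\qquad y\in\mathbb R.$$

This function is $1$-Lipschitz and $C=\{0\}$. Since $h(2t_k)\le t_k^2$, we have $\kappa^*=\infty$.

If $N=3$, then $\omega_\delta(t)\le2t_{k+1}+t\le3t$ for $t\in[t_k^3,t_k^2/2]$. Hence $\kappa_\infty\le3$.

If $N=2$, then $\omega_\delta(t)\le5t$ at $t=t_k/2$. Hence $\kappa_1\le5$. In this case take $X=\mathbb R^2$ and the inner problem

$$\max_{y,z}\ \{\,y-x_1-zx_2\mid h(y)-zx_1-\|x\|^2\le0,\ 0\le z\le1\,\}.$$

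Its feasible sets are nonempty and uniformly bounded near $x=0$. We have $\varphi(0)=0$ and $S(0)=\{0\}\times[0,1]$, and $\kappa_1\le6$ at $Y=S(0)$.

The origin is a local solution, because each small $x$ admits a feasible point of nonnegative value:

- If $x_1\le0$, take $(y,z)=(0,0)$.
- If $t_{k+1}\le x_1<t_k$ and $\|x\|\le t_k$, take $(y,z)=(2t_k,1)$.
- If $t_{k+1}\le x_1<t_k$ and $\|x\|>t_k$, take $(y,z)=(2t_k,0)$.

However, (3.2) forces $u_s=(1-\beta_1^sz_s,\ z_s)$. If $\sum_sv_su_s=0$, the second coordinate gives $z_s=0$ whenever $v_s>0$. The first coordinate of the sum then equals $1$, a contradiction. So (3.1)–(3.3) has no solution, and Theorem 3.1 shows that $\kappa_\infty=\infty$ for this program.

**Remark 3.1** (Comparison with earlier CQs). Consider the inner CQs of [19, Theorems 3.1 and 3.2], their calmness variant in [19, Remark 3.3], and the CQs used under inner semicontinuity in [9]. Each yields two properties at the relevant points. One is an error bound for $g\le0$ in the joint variable $(x,y)$, with some constant $\kappa$. The other is the Lipschitz-like property of $K$, with some constant $L$.

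For $y$ near such a point, the first property gives $(x',y')\in\operatorname{gph}K$ within distance $\kappa\gamma(\bar x,y)$ of $(\bar x,y)$. The second gives a point of $K(\bar x)$ within distance $L\|x'-\bar x\|$ of $y'$. Therefore
$$\operatorname{dist}(y,K(\bar x))\le(1+L)\kappa\,\gamma(\bar x,y),$$
and $\kappa^*<\infty$. The inner MFCQ and Robinson stability, used in [13], also imply $\kappa^*<\infty$.

**Remark 3.2** (Outer multipliers). Under the upper level regularity assumed in [19], every element of $N_X(\bar x)$ belongs to $\sum_j\alpha_j\partial G_j(\bar x)$ for some $\alpha\ge0$ with $\alpha_jG_j(\bar x)=0$ for all $j$ [19, (3.16)]. Together with Lemma 2.2 and Remark 3.1, this shows that Theorems 3.1 and 3.3 contain Theorems 3.1 and 3.2 of [19], respectively.

## 4. Minmax programs with convex or semialgebraic inner constraints

Example 3.5 relies on oscillation of $\omega_\delta(t)/t$ as $t\downarrow0$. Such oscillation cannot occur in the two classes considered here. The structural assumption concerns only the frozen system, and the objective need not be concave.

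**Theorem 4.1** (Characterization by error bounds). *Let $h$ be locally Lipschitz, and let $C:=\{h\le0\}$. Assume that all $h_i$ are convex, or that $h$ is semialgebraic. Then $\kappa_1=\kappa_\infty=\kappa^*$ at every singleton $\{\bar y\}\subseteq C$. Moreover:*

(a) *System* (3.5)–(3.6) *is solvable for every program over $h$ having $(\bar x,\bar y)$ as a local minmax point if and only if $h\le0$ has a local error bound at $\bar y$.*

(b) *System* (3.1)–(3.3) *is solvable with $y_s\in S(\bar x)$, for every program over $h$ in which $\bar x$ is a local solution and $S$ is inner semicompact at $\bar x$, if and only if $h\le0$ has a local error bound at every point of $C$.*

*Proof.* For the equality of the moduli, it suffices to show that $\omega_\delta(t)/t$ has a limit in $[0,\infty]$ as $t\downarrow0$. If $h$ is semialgebraic, this quotient is semialgebraic in $t$. The monotonicity theorem [7, Chapter 3] then makes it monotone near $0$.

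In the convex case, let $y$ attain $\omega_\delta(t)$, and let $y'$ be its projection onto $C$. The projection is nonexpansive, so $y'\in\bar y+\delta\mathbb B$. For $0<\lambda<1$, the point $y'+\lambda(y-y')$ lies in the same ball. It satisfies $h_i\le\lambda t$ for all $i$, and its distance from $C$ is $\lambda\omega_\delta(t)$. Thus $\omega_\delta(\lambda t)\ge\lambda\omega_\delta(t)$, and the quotient is monotone.

Sufficiency in (a) follows from Theorem 3.3. Sufficiency in (b) follows from Lemma 2.2(b), (2.3) and Theorem 3.1. If the error bound fails at some $\bar y$, then $\kappa_1(h,\{\bar y\})=\infty$, and Theorem 3.4(a) gives necessity in both statements. ■

**Corollary 4.2** (Affine frozen systems). *If $g(\bar x,\cdot)$ is affine, the conclusions of Theorems 3.1 and 3.3 hold at every local minmax pair and local minmax point, respectively, with no further CQ.*

*Proof.* Hoffman's error bound [10] gives $\kappa^*<\infty$. ■

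The coefficient matrix may depend on $x$ here, and $\varphi$ may be discontinuous. For instance, take $X=[0,\infty)$ and $f=x+y$, with inner constraints $-xy\le0$ and $0\le y\le1$. Then $\varphi(x)=1+x$ for $x\ge0$, and $\varphi(x)=x$ for $x<0$. Corollary 4.2 applies at $(0,1)$.

The error bound cannot be replaced by Abadie's CQ for the frozen system, even for polynomial data.

**Example 4.3.** Let $X=\mathbb R$ and

$$f=y_2-y_1^2-y_1^4-x,\qquad g_1=(y_2-y_1^2)^3-x^2,\qquad g_2=y_2-2y_1^2.$$

Then $K(0)=\{y\mid y_2\le y_1^2\}$. At $y=0$, its tangent cone and its linearized cone both equal $\{e\mid e_2\le0\}$, so Abadie's CQ holds.

Put $r:=|x|^{2/3}$. The constraints read $y_2-y_1^2\le\min\{r,y_1^2\}$. For $r\le1/2$ this gives
$$S(x)=\{(\pm\sqrt r,\,2r)\},\qquad\varphi(x)=r-r^2-x.$$
Hence $0$ is a strict local solution, and $S$ is inner semicontinuous at the origin. At the origin $\nabla_xf=-1$ and $\nabla_xg=0$, so (3.5) fails.

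## 5. Minmax programs with smooth data

Let $f$, $g$ and $G$ now be $C^1$, and write $\bar z:=(\bar x,\bar y)$. The KKT system with outer multipliers is

$$\begin{gathered}\nabla f(\bar z)-\sum_{i=1}^p\beta_i\nabla g_i(\bar z)+\sum_{j=1}^q\alpha_j(\nabla G_j(\bar x),0)=0,\\ \beta_i\ge0,\quad\beta_ig_i(\bar z)=0,\qquad\alpha_j\ge0,\quad\alpha_jG_j(\bar x)=0.\end{gathered}\tag{5.1}$$

The program in Theorem 3.4(a) has $C^1$ data whenever $h$ is $C^1$. Combining that theorem with Theorem 3.3 and Remark 3.2 gives the following result.

**Corollary 5.1** (The weakest CQ on a smooth frozen system). *Let $h$ be $C^1$ with $h(\bar y)\le0$. Consider all $C^1$ programs over $h$ that have $(\bar x,\bar y)$ as a local minmax point and whose outer constraints satisfy the MFCQ at $\bar x$. System* (5.1) *is solvable for all of them if and only if $\kappa_1(h,\{\bar y\})<\infty$.*

For one particular dependence of $g$ on $x$, system (5.1) may hold for all objectives even though $\kappa_1=\infty$. We therefore also consider the setting of Gould and Tolle [8], in which $g$ and $G$ are fixed and only $f$ varies.

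Let $\bar x\in X$ and $\bar y\in K(\bar x)$. A *response* is a mapping $\sigma$, defined for $x\in X$ near $\bar x$, such that $\sigma(x)\in K(x)$, $\sigma(\bar x)=\bar y$, and $\sigma$ is continuous at $\bar x$. With it we associate a cone of limiting secants, in the manner of Bouligand and Whitney:

$$W(\sigma):=\Bigl\{\lim_{k\to\infty}\lambda_k\bigl(x_k-\bar x,\ \sigma(x_k)-y_k\bigr)\Bigm|\lambda_k\ge0,\ X\ni x_k\to\bar x,\ K(\bar x)\ni y_k\to\bar y\Bigr\}.$$

The relevant linearized cone has opposite signs at the two levels:

$$\mathcal L:=\bigl\{w=(d,e)\bigm|\langle\nabla g_i(\bar z),w\rangle\ge0\text{ if }g_i(\bar z)=0,\ \ \langle\nabla G_j(\bar x),d\rangle\le0\text{ if }G_j(\bar x)=0\bigr\}.$$

By Farkas' lemma, (5.1) is solvable exactly when

$$\langle\nabla f(\bar z),w\rangle\ge0\quad\text{for all }w\in\mathcal L.\tag{5.2}$$

We need a two-set version of the gradient description of Fréchet normals [16, Theorem 6.11].

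**Lemma 5.2.** *Let $A,B\subset\mathbb R^N$ be compact with $A\cap B=\{0\}$, and let $v\in\mathbb R^N$. Suppose that, for each $\varepsilon>0$,*
$$\langle v,z-z'\rangle\ge-\varepsilon\|z-z'\|\quad\text{for all }z\in A,\ z'\in B\text{ near }0.$$
*Then there is a $C^1$ function $f_0$ with $f_0(0)=0$ and $\nabla f_0(0)=v$ which, on $\frac12\mathbb B\setminus\{0\}$, is positive on $A$ and negative on $B$.*

*Proof.* For $k\ge0$, put $A_k:=A\cap2^{-k}\mathbb B$ and $B_k:=B\cap2^{-k}\mathbb B$. Choose positive numbers $\varepsilon_k\to0$ such that the assumed inequality holds on $A_k\times B_k$ with $\varepsilon=\varepsilon_k$. Define

$$\psi_k(z):=\min_{z'\in B_k}\bigl\{\varepsilon_k\|z-z'\|-\langle v,z'\rangle\bigr\}+\varepsilon_k\bigl(\operatorname{dist}(z,B)-\operatorname{dist}(z,A)\bigr).$$

This function is $3\varepsilon_k$-Lipschitz. The sum $\langle v,\cdot\rangle+\psi_k$ is at least $\varepsilon_k\operatorname{dist}(\cdot,B)$ on $A_k$ and at most $-\varepsilon_k\operatorname{dist}(\cdot,A)$ on $B_k$. In particular, $\psi_k(0)=0$.

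On the compact annulus $U_k:=\{2^{-k-2}\le\|z\|\le2^{-k}\}$, the sum is strictly positive on $A$ and strictly negative on $B$. These signs persist when $\psi_k$ is replaced by a sufficiently close mollification $\tilde\psi_k$. We may also require $\|\nabla\tilde\psi_k\|\le3\varepsilon_k$ and $|\tilde\psi_k|\le4\varepsilon_k2^{-k}$ on $U_k$.

Take a smooth dyadic partition of unity $(\chi_k)$. Thus $\chi_k\ge0$ is supported in $U_k$, $\|\nabla\chi_k\|=O(2^k)$, and $\sum_k\chi_k=1$ on $\frac12\mathbb B\setminus\{0\}$. Set
$$f_0:=\langle v,\cdot\rangle+\sum_k\chi_k\tilde\psi_k.$$
The $k$th summand has size $O(\varepsilon_k\|z\|)$ and gradient $O(\varepsilon_k)$. At most three summands are nonzero near any point $z\ne0$. Hence $f_0$ is $C^1$ and $\nabla f_0(0)=v$. On $\frac12\mathbb B\setminus\{0\}$, each value of $f_0$ is a convex combination of values of the functions $\langle v,\cdot\rangle+\tilde\psi_k$. This gives the required signs. ■

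**Theorem 5.3** (The weakest CQ for fixed smooth constraints). *Let $g$ and $G$ be $C^1$, let $\bar x\in X$, and let $\bar y\in K(\bar x)$. The following are equivalent.*

(i) *$\mathcal L\subseteq\operatorname{cl}\operatorname{co}W(\sigma)$ for every response $\sigma$.*

(ii) *System* (5.1) *is solvable for every $f\in C^1$ for which $(\bar x,\bar y)$ is a local minmax point.*

(iii) *System* (5.1) *is solvable for every $f\in C^1$ for which $\bar x$ is a local solution of* (P) *and $S$ is inner semicontinuous at $(\bar x,\bar y)$ relative to $X$.*

*Proof.* Assume (i). Let $(\bar x,\bar y)$ be a local minmax point for $f$, and let $\sigma$ be the response given by (M2). For sequences as in the definition of $W(\sigma)$, we have
$$f(x_k,\sigma(x_k))\ge f(\bar z)\ge f(\bar x,y_k)$$
for large $k$. Since $f$ is strictly differentiable at $\bar z$, it follows that $\langle\nabla f(\bar z),w\rangle\ge0$ on $W(\sigma)$. By (i), condition (5.2) holds. This proves (ii).

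Lemma 2.2(a) shows that (ii) implies (iii).

Suppose finally that (i) fails for a response $\sigma$. By separation, there are $v$ and $\bar w\in\mathcal L$ such that $\langle v,\cdot\rangle\ge0$ on $W(\sigma)$ and $\langle v,\bar w\rangle<0$. Translate $\bar z$ to the origin. For small $r>0$, let

$$A:=\operatorname{cl}\{(x,\sigma(x))\mid x\in X\cap r\mathbb B\},\qquad B:=(\{0\}\times K(0))\cap\mathbb B.$$

Since $\sigma$ is continuous at $0$, these sets are compact and $A\cap B=\{0\}$. They satisfy the hypothesis of Lemma 5.2. Indeed, a violation would also occur at points of the graph of $\sigma$, and the normalized differences would have a cluster point $w\in W(\sigma)$ with $\langle v,w\rangle<0$.

Let $f_0$ be the function from that lemma. Choose a smooth function $\chi$ with values in $[0,1]$, supported in $\frac12\mathbb B$ and equal to $1$ near $0$. Put
$$f:=\chi f_0-(1-\chi).$$
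Then $f(0,y)<0=f(0,0)$ for all $y\in K(0)\setminus\{0\}$, and $f(x,\sigma(x))\ge0$ for $x\in X$ near $0$. So $0$ is a local solution of (P), and $S(0)=\{0\}$.

The set $\{f\ge0\}$ is compact. Hence $S(x)$ is nonempty and uniformly bounded for $x\in X$ near $0$. Its cluster points as $x\to0$ lie in $K(0)$ and have nonnegative value, so they equal $0$. Thus $S$ is inner semicontinuous at the origin relative to $X$. But $\nabla f(0)=v$ violates (5.2), so (iii) fails. ■

**Remark 5.1** (Relation to Guignard's CQ). If there is no inner variable, $W(\sigma)$ is the tangent cone to $X$. If there is no outer variable, it is the negative of the tangent cone to the inner feasible set. In both cases (i) is Guignard's CQ, and Theorem 5.3 becomes the theorem of Gould and Tolle for $C^1$ objectives. In general, (i) involves all responses. Corollary 5.1 shows that it follows from $\kappa_1<\infty$ together with the outer MFCQ, and that no weaker condition on the frozen system would suffice.

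## 6. Conclusions

For Lipschitzian data, a frozen inner system guarantees the KKT conditions at local minmax points exactly when the modulus (1.1) is finite. The same modulus is the best constant in the multiplier bound. For convex or semialgebraic systems, the condition is a local error bound at the single parameter $\bar x$. For fixed smooth constraints, the exact condition is the secant condition of Theorem 5.3.

For the rule with $n+1$ points, we have determined the best multiplier bound when one auxiliary inner variable is allowed. We have also characterized the validity of this rule for convex or semialgebraic frozen systems. For general Lipschitz systems, we do not have an exact condition for its validity without a multiplier bound: $\kappa_\infty<\infty$ is sufficient, and $\kappa_1<\infty$ is not.
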